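# Convex Envelopes of Rank over Entrywise Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank is a standard prior in computer vision, and the right convex surrogate for it depends on the domain. On the Frobenius ball it is the spectral $k$-support norm. Images, however, are bounded entry by entry. In this paper we determine, up to absolute constants, how well the convex envelope of the constraint $\operatorname{rank}\le k$ can be approximated in polynomial time on the entrywise $l_p$ ball, for fixed $k$ and $2\le p\le\infty$. An explicit semidefinite norm is within a factor $O(\sqrt{\min\{p,k\}})$ of the envelope. Unless P = NP, no efficiently computable norm improves on this order.

We then consider weighted $l_1$ low-rank approximation with all entries confined to $[-1,1]$. For large fixed $k$, a randomized polynomial-time algorithm comes within an additive $1/20$ of the best normalized rank-$k$ loss using rank $\exp(C\sqrt k)$. Doing so with rank $\exp(c\sqrt k)$ is NP-hard.

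## 1. Introduction

Rank constraints make optimization problems non-convex, and they are usually replaced by convex surrogates. The best surrogate is the convex envelope, which is only meaningful once a bounded domain has been chosen. On the operator norm ball this leads to the nuclear norm. Building on the $k$-support norm of [1], Eriksson, Pham, Chin and Reid [10] showed that on the Frobenius ball it leads to the spectral $k$-support norm, see also [20]. Other unitarily invariant domains were treated in [12]. In all these cases the problem reduces to the singular values.

The bound actually available for an image or a table of ratings is not unitarily invariant: each entry lies in a known interval. The customary relaxation of rank $k$ on this box bounds the entries by $1$ and the max-norm by $\sqrt k$ [8, 24]. For $k=1$, Grothendieck's inequality says that this is the convex envelope up to a constant. It is natural to ask whether the same holds for every $k$, and if not, whether some other tractable norm does for the box what the spectral $k$-support norm does for the Frobenius ball.

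Earlier work settles neighbouring questions. The case $k=1$ is the approximation of operator norms [2, 23]. The rank-constrained Grothendieck inequalities of [4] concern Gram matrices of unit vectors, which have max-norm at most one whatever their rank. Random projection handles general $k$, with a loss that grows with the size of the matrix [18]. Bounded matrix completion was shown to be hard in [13], under colouring conjectures and with a tolerance that shrinks as the permitted rank grows. The NP-hardness results of [9] allow, at constant tolerance, a constant factor increase in rank.

We make three contributions. Firstly, on every entrywise $l_p$ ball with $2\le p\le\infty$ we give a semidefinite norm within a factor $O(\sqrt{\min\{p,k\}})$ of the envelope, for matrices of any size. The proof combines classical tools. Secondly, and this is the main result, we show that this order is exact for our norm and optimal among all efficiently computable norms unless P = NP. Both questions above therefore have negative answers. Finally, we show that $\exp(\Theta(\sqrt k))$ is the rank at which weighted low-rank approximation on the box becomes tractable to a fixed additive accuracy. Unlike [9, 13], this last result concerns data that need not be fitted exactly at rank $k$.

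In all computational statements the ranks and $p$ are fixed, $p$ is rational or infinite, and the size of the matrix grows. The letters $c,C$ denote positive absolute constants.

## 2. Convex Envelopes of Rank and Entrywise Norms

We give the rows and columns of $X\in\mathbb R^{m\times n}$ the uniform probability measures and write

$$\|X\|_p=(\mathbb E_{i,j}|X_{ij}|^p)^{1/p},\qquad \|X\|_\infty=\max_{i,j}|X_{ij}|,\qquad \langle Y,X\rangle=\mathbb E_{i,j}Y_{ij}X_{ij}.$$

The Euclidean length of a vector is $|u|$. Consider the set

$$\mathcal D_k^{(p)}=\{X \mid \operatorname{rank}(X)\le k,\ \|X\|_p\le1\}.$$

The Fenchel conjugate of its indicator function is

$$h_{k,p}(Y)=\max_{X\in\mathcal D_k^{(p)}}\langle Y,X\rangle .$$

The biconjugate is the indicator function of $\operatorname{conv}\mathcal D_k^{(p)}$. We denote by $\|\cdot\|_{k,p}$ the norm with this unit ball and call it the *envelope*. Its dual norm is $h_{k,p}$. For $p=2$ it is the spectral $k$-support norm, up to normalization.

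**Definition 2.1** *For $2\le p\le\infty$ let*

$$\nu_p(X)=\min_{X_{ij}=\langle u_i,v_j\rangle}(\mathbb E_i|u_i|^p)^{1/p}(\mathbb E_j|v_j|^p)^{1/p},$$

*with vectors of any dimension, and with maxima when $p=\infty$. The surrogate is*

$$S_{k,p}(X)=\max\{\|X\|_p,\ \nu_p(X)/\sqrt k\}.$$

Balancing the two factors gives

$$\nu_p(X)=\min\left\{\tfrac12\|\operatorname{diag}P\|_{p/2}+\tfrac12\|\operatorname{diag}Q\|_{p/2}\ \middle|\ \begin{pmatrix}P&X\\X^T&Q\end{pmatrix}\succeq0\right\},$$

where the vector norms are again normalized. Hence $S_{k,p}$ is a norm that can be computed by semidefinite programming. Note that $\nu_2$ is the normalized nuclear norm and $\nu_\infty$ is the max-norm. Table 1 summarises the known case and the results to follow.

| Domain | Convex surrogate | Best polynomial-time factor |
|---|---|---|
| Frobenius ball | spectral $k$-support norm [10, 20] | $1$ |
| Entrywise $l_p$ ball, $2<p<\infty$ | $S_{k,p}$ | $\Theta(\sqrt{\min\{p,k\}})$ |
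| Box, $p=\infty$ | $S_{k,\infty}$ | $\Theta(\sqrt k)$ |

Table 1. Approximability of the envelope. The lower bounds assume P ≠ NP.

## 3. A Semidefinite Surrogate for the Envelope

**Theorem 3.1** *For all $2\le p\le\infty$, all $k\ge1$ and every real matrix $X$,*

$$S_{k,p}(X)\le\|X\|_{k,p}\le C\sqrt{\min\{p,k\}}\;S_{k,p}(X).$$

The first inequality rests on the change of basis of Lewis [19].

**Proposition 3.1** *If $X$ has rank $s\ge 1$ and $2\le p<\infty$, then $X_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^s$ and*

$$(\mathbb E|u_i|^p)^{1/p}(\mathbb E|v_j|^p)^{1/p}\le\sqrt s\,\|X\|_p .$$

*This also holds for non-uniform probability measures of full support.*

*Proof.* Start from any factorization in $\mathbb R^s$. The $v_j$ span $\mathbb R^s$, so $|\det A|$ attains a positive maximum subject to $\mathbb E|Av_j|^p=1$. Change basis so that the maximizer is the identity. The Lagrange condition, normalized by taking traces, reads $\mathbb E|v_j|^{p-2}v_jv_j^T=I/s$. By Hölder's inequality,

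$$|u_i|^2/s=\mathbb E_j|v_j|^{p-2}X_{ij}^2\le(\mathbb E_j|X_{ij}|^p)^{2/p}.$$

Raise this to the power $p/2$ and average over $i$. ∎

*Proof of theorem 3.1.* Proposition 3.1 gives $S_{k,p}\le1$ on $\mathcal D_k^{(p)}$, the case $p=\infty$ following by a limit. Convexity gives the first inequality.

For the second, take an optimal factorization for $\nu_p(X)$. Suppose first that $p\le k$. With independent standard Gaussian vectors $g_t$, let

$$Z_{ij}=\frac1k\sum_{t=1}^k\langle g_t,u_i\rangle\langle g_t,v_j\rangle .$$

Then $\operatorname{rank}Z\le k$ and $\mathbb EZ=X$, so $\|X\|_{k,p}\le\mathbb E\|Z\|_p$. For unit vectors $u,v$ we have

$$\langle g,u\rangle\langle g,v\rangle=\tfrac14\langle g,u+v\rangle^2-\tfrac14\langle g,u-v\rangle^2,\qquad \tfrac14|u+v|^2+\tfrac14|u-v|^2=1 .$$

The standard bound $(\mathbb E|\chi_k^2-k|^p)^{1/p}\le C(\sqrt{kp}+p)$ therefore yields

$$(\mathbb E|Z_{ij}-X_{ij}|^p)^{1/p}\le C\sqrt{p/k}\,|u_i||v_j|.$$

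Averaging over the entries gives $\mathbb E\|Z\|_p\le\|X\|_p+C\sqrt{p/k}\,\nu_p(X)\le C\sqrt p\,S_{k,p}(X)$.

Now suppose that $p>k$. Grothendieck's inequality states that every matrix of inner products of unit vectors lies in $K_G\operatorname{conv}\{ab^T\mid a_i,b_j=\pm1\}$, where $K_G<1.8$, see [24]. Thus $X/K_G$ is a convex combination of matrices $(a_i|u_i|\,b_j|v_j|)_{ij}$. Each has rank at most one and $p$-norm $\nu_p(X)$. Hence $\|X\|_{k,p}\le K_G\sqrt k\,S_{k,p}(X)$. ∎

**Remark.** For $p=\max\{2,\log(mn)\}$ we have $\|\cdot\|_\infty\le e\|\cdot\|_p$. The factor on the box is therefore also at most $C\sqrt{\log(2mn)}$, and a gap of order $\sqrt k$ requires matrices of size exponential in $k$.

## 4. Optimality of the Surrogate

We prove a statement in which the rank may also be relaxed from $k$ to $r$.

**Theorem 4.1** *Let $2\le p\le\infty$ and $1\le k\le r$, and put $\Gamma=\frac1{360}\sqrt{k\min\{1,p/r\}}$.*

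*(a) There is a matrix $X$ with $S_{k,p}(X)\le1$ and $\|X\|_{r,p}\ge\Gamma$.*

*(b) If $\Gamma>1$, it is NP-hard to distinguish rational matrices $Y$ with $h_{k,p}(Y)\ge\Gamma$ from those with $h_{r,p}(Y)\le1$.*

On the box $\Gamma=\sqrt k/360$ for every fixed $r$, however large.

**Corollary 4.1** *Let $N$ be a family of norms, one for each matrix size, computable in time polynomial in the input length and the number of digits of accuracy. If $N\le\|\cdot\|_{k,p}\le\alpha N$ for a constant $\alpha<\sqrt{\min\{p,k\}}/360$, then P = NP.*

*Proof.* The dual norm satisfies $h_{k,p}\le N^*\le\alpha h_{k,p}$. Since $\|X\|_p\le\|X\|_{k,p}\le mn\|X\|_p$, the unit ball of $N$ lies between Euclidean balls of known radii. The reduction of weak optimization to weak membership [11] then computes $N^*$ to any fixed accuracy in polynomial time. Apply theorem 4.1(b) with $r=k$. ∎

The proof of the theorem has two ingredients. A low-rank matrix has a small average along any coupling of its rows and columns. We then construct a signed kernel that low-rank matrices cannot tell apart from a coupling, unless they encode a solution of an NP-hard problem.

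### 4.1. Averages along Couplings

A *coupling* is a random pair $(i,j)$ whose marginals are the row measure and the column measure. The next bound, and its proof by entrywise powers, are in essence due to Latała and Nayar [17].

**Proposition 4.1** *If $\operatorname{rank}X\le r$ and $t\ge1$ is an integer, then every coupling satisfies*

$$\mathbb E|X_{ij}|\le\sqrt{e(1+r/t)}\,\|X\|_{2t}.$$

*Proof.* For $\omega=(i,j)$ and $\omega'=(i',j')$ in the support of the coupling, put $M(\omega,\omega')=(\operatorname{sign}(X_{ij})X_{ij'})^t$. Its rank is at most $L=\binom{r+t-1}{t}\le(e(1+r/t))^t$. Write $M(\omega,\omega')=\langle a(\omega),b(\omega')\rangle$, where $b$ has at most $L$ coordinates, orthonormal in $L_2$. Then $\mathbb E|b|^2\le L$ and $\mathbb E|a|^2\le\|X\|_{2t}^{2t}$. By Cauchy–Schwarz,

$$\mathbb E|X_{ij}|^t=\mathbb E\,M(\omega,\omega)\le\sqrt L\,\|X\|_{2t}^t .$$

Jensen's inequality finishes the proof. ∎

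### 4.2. A Hadamard Kernel

In sections 4.2 and 4.3, $k$ is a power of $4$. Let $H_1,\dots,H_k$ be the rows of a Hadamard matrix, and give $\Omega=\{\pm1\}\times\{1,\dots,k\}$ the uniform measure. Define

$$\varphi(s,a)=s\sqrt k\,e_a,\qquad\psi(s,a)=sH_a,\qquad B(\omega,\omega')=\langle\varphi(\omega),\psi(\omega')\rangle/\sqrt k .$$

Both $\varphi$ and $\psi$ have mean zero and identity covariance. The matrix $B$ has rank $k$ and entries $\pm1$. For $x,y\in\Omega^R$ let

$$K_\rho(x,y)=\prod_{\ell=1}^R\bigl(1+\rho\sqrt k\,B(x_\ell,y_\ell)\bigr).$$

For independent uniform $x,y$, integrating one coordinate at a time gives

$$\mathbb E\,K_\rho(x,y)B(x_\ell,y_{\ell'})=\rho\sqrt k\;\mathbf 1[\ell=\ell'].\tag{1}$$

Extend $\varphi_0=1,\varphi_1,\dots,\varphi_k$ to an orthonormal basis $\varphi_0,\dots,\varphi_{2k-1}$ of $L_2(\Omega)$, and do the same for $\psi$. Expand $f,g:\Omega^R\to\mathbb R^r$ as

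$$f(x)=\sum_\alpha f_\alpha\prod_\ell\varphi_{\alpha_\ell}(x_\ell),\qquad g(y)=\sum_\alpha g_\alpha\prod_\ell\psi_{\alpha_\ell}(y_\ell).$$

With $|\alpha|$ the number of non-zero entries of $\alpha$,

$$\mathbb E\,K_\rho(x,y)\langle f(x),g(y)\rangle=\sum_{\alpha\in\{0,\dots,k\}^R}\rho^{|\alpha|}\langle f_\alpha,g_\alpha\rangle.\tag{2}$$

The influence of coordinate $\ell$ up to degree $J$ is

$$\operatorname{Inf}^J_\ell(f)=\sum_{\alpha_\ell\ne0,\ |\alpha|\le J}|f_\alpha|^2.$$

It is convex in $f$, it is at most $\mathbb E|f|^2$, and its sum over $\ell$ is at most $J\,\mathbb E|f|^2$.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz [21] in the following form. Fix $\Omega$ and $J$. Take a sequence of real-valued expansions as above, of degree at most $J$ and $L_2$ norm at most one, whose largest influences tend to zero. Substitute independent standard Gaussians for the non-constant basis functions of every coordinate. Then the Lévy distance between the laws before and after substitution tends to zero, and all these laws have uniformly bounded third absolute moments.

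**Proposition 4.2** *For all $k,r$ and $\delta>0$ there are $J$ and $\tau>0$, independent of $R$, with the following property. Suppose that $f,g:\Omega^R\to\mathbb R^r$ have $L_2$ norm at most one and all influences $\operatorname{Inf}^J_\ell$ at most $\tau$. Then for every $\rho\in[-\frac14,\frac14]$ there is a coupling $(x',y')$ of two uniform points of $\Omega^R$ such that $\mathbb E\langle f(x'),g(y')\rangle$ is within $\delta$ of (2).*

*Proof.* The invariance principle also holds for $\mathbb R^r$-valued expansions in the quadratic Wasserstein distance $W_2$. Indeed, by the moment bound, every subsequence has a further subsequence along which both laws converge in $W_2$. The two limits have the same one-dimensional projections, so they coincide.

Choose $J$ with $2^{-J}\le\delta/8$. Choose $\tau$ so that, at degree $J$, Gaussian substitution moves the law by at most $\delta/4$ in $W_2$.

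Let $(\xi_{\ell,a},\xi'_{\ell,a})$, $1\le a<2k$, be independent pairs of standard Gaussians, with correlation $4\rho$ for $a\le k$ and correlation $0$ for $a>k$. Put $\xi_{\ell,0}=\xi'_{\ell,0}=1$ and

$$P=\sum_\alpha2^{-|\alpha|}f_\alpha\prod_\ell\xi_{\ell,\alpha_\ell},\qquad Q=\sum_\alpha2^{-|\alpha|}g_\alpha\prod_\ell\xi'_{\ell,\alpha_\ell}.$$

Then $\mathbb E\langle P,Q\rangle$ equals (2).

Let $x'$ be obtained from $x$ by resampling each coordinate with probability $\frac12$. The function $\bar f(x)=\mathbb E[f(x')\mid x]$ has the same coefficients as $P$. Truncating both at degree $J$ shows that their laws are within $2\cdot2^{-J}+\delta/4\le\delta/2$ in $W_2$. The same holds for $\bar g$ and $Q$.

Glue these two couplings to the joint law of $(P,Q)$. This gives uniform points $x,y$ on the same probability space such that $\bar f(x)-P$ and $\bar g(y)-Q$ have $L_2$ norm at most $\delta/2$. Hence $\mathbb E\langle\bar f(x),\bar g(y)\rangle$ is within $\delta$ of (2). Resampling $x$ and $y$ independently gives $(x',y')$. ∎

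### 4.3. The Reduction

A *unique game* is a bipartite multigraph whose edges $e=(w,v,\pi)$ carry permutations $\pi$ of $\{1,\dots,R\}$. A labelling $\lambda$ satisfies $e$ if $\lambda(v)=\pi(\lambda(w))$. The *value* of the game is the largest fraction of edges satisfied by one labelling.

The 2-to-2 games theorem, completed by Khot, Minzer and Safra [15], has the following consequence. *For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\eta$.* No conjecture is needed here.

We compose the game with $K_\rho$ in the manner of [14, 23]. Rows and columns are indexed by pairs $(v,x)$, where $v$ is the right endpoint of a random edge and $x$ is uniform in $\Omega^R$. Define $x^\pi$ by $(x^\pi)_{\pi(\ell)}=x_\ell$. Let $w$ be the left endpoint of a random edge, and let $(w,v,\pi)$ and $(w,v',\pi')$ be independent random edges at $w$. The matrix $Y_\rho$ is defined by

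$$\langle Y_\rho,X\rangle=\mathbb E\;K_\rho(x,y)\,X\bigl((v,x^\pi),(v',y^{\pi'})\bigr).\tag{3}$$

For fixed $k,R$ and rational $\rho$ it is rational and computable in polynomial time.

The measure on $v$ is proportional to its degree. To return to uniform measures, repeat each row and column $\deg(v)$ times. Averaging $X$ over the copies preserves $\langle Y_\rho,X\rangle$ and increases neither its rank nor its $p$-norm. The values $h_{r,p}$ are thus unchanged, and we may work with the weighted measures.

**Proposition 4.3** *If the game has value at least $1/3$, there is a $\pm1$ matrix $X$ of rank at most $k$ and a number $\kappa\ge1/9$ such that $\langle Y_\rho,X\rangle=\kappa\rho\sqrt k$ for all $\rho$.*

*Proof.* For an optimal labelling put $X((v,x),(v',y))=B(x_{\lambda(v)},y_{\lambda(v')})$. By (1), the identity holds with

$$\kappa=\Pr[\pi^{-1}(\lambda(v))=\pi'^{-1}(\lambda(v'))].$$

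This is at least the probability that both edges are satisfied, which is at least $1/9$ by Jensen's inequality. ∎

**Proposition 4.4** *For all $k,r$ there is an $\eta(k,r)>0$, independent of $R$, with the following property. Suppose that the game has value at most $\eta(k,r)$, that $\operatorname{rank}X\le r$ and that $\|X\|_4\le1$. Then:*

*(a) $\langle Y_\rho,X\rangle=\sum_jc_j\rho^j$ with $\sum_j|c_j|\le\sqrt r$.*

*(b) For every $\rho\in[-\frac14,\frac14]$, the number $\langle Y_\rho,X\rangle$ is within $1$ of the average of $X$ along some coupling.*

*Proof.* By proposition 3.1 we can write $X((v,x),(v',y))=\langle f_v(x),g_{v'}(y)\rangle$ in $\mathbb R^r$, with $\mathbb E|f|^4\le r$ and $\mathbb E|g|^4\le r$. Average over the edges at $w$ to define

$$F_w(x)=\mathbb E f_v(x^\pi),\qquad G_w(y)=\mathbb E g_v(y^\pi).$$

Their $L_2$ norms $a_w,b_w$ satisfy $\mathbb Ea_w^4\le r$ and $\mathbb Eb_w^4\le r$. Moreover,

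$$\langle Y_\rho,X\rangle=\mathbb E_w\mathbb E_{x,y}K_\rho(x,y)\langle F_w(x),G_w(y)\rangle .$$

By (2) and Cauchy–Schwarz, $\sum_j|c_j|\le\mathbb Ea_wb_w\le\sqrt r$. This is (a).

Take $J,\tau$ from proposition 4.2 with $\delta=1/(2+2\sqrt r)$. Call $w$ *bad* if $F_w$ or $G_w$ has an influence larger than $\tau$. We first show that bad vertices are rare.

Let $\beta$ be the probability that $F_w$ has such a coordinate, and use that coordinate as the label $\lambda(w)$. Put $s_v=\mathbb E_x|f_v(x)|^2$. Label $v$ at random, choosing $\ell$ with probability at least $\operatorname{Inf}^J_\ell(f_v)/(Js_v)$, where $0/0=0$. For a random edge, let $I=\operatorname{Inf}^J_{\pi(\lambda(w))}(f_v)$ if $w$ was labelled and $I=0$ otherwise.

Convexity of influences gives $\mathbb EI\ge\tau\beta$. The bound on the value gives $\mathbb E[I/s_v]\le J\eta$. Since $I\le s_v$ and $\mathbb Es_v^2\le r$,

$$\tau^2\beta^2\le\mathbb E[I/s_v]\;\mathbb E[Is_v]\le J\eta r .$$

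The same argument applies to $G_w$. So $\Pr[w\text{ is bad}]\le2\sqrt{J\eta r}/\tau$, and we choose $\eta$ to make this at most $1/(16r)$.

If $w$ is not bad, apply proposition 4.2 to $F_w/\max\{1,a_w\}$ and $G_w/\max\{1,b_w\}$ to obtain a coupling $(x',y')$. If $w$ is bad, take $x',y'$ independent and uniform. Then $\mathbb E\langle F_w(x'),G_w(y')\rangle$ differs from $\langle Y_\rho,X\rangle$ by at most

$$\delta\,\mathbb E[\max\{1,a_w\}\max\{1,b_w\}]+2\,\mathbb E[a_wb_w\mathbf 1_{\rm bad}]\le\delta(1+\sqrt r)+2\sqrt{r\Pr[\text{bad}]}\le1 .$$

Finally, draw two independent edges at $w$, independently of $(x',y')$ given $w$. Each of $x',y'$ is uniform given $w$. Hence $((v,x'^{\pi}),(v',y'^{\pi'}))$ is a coupling of rows and columns, and the average of $X$ along it is $\mathbb E\langle F_w(x'),G_w(y')\rangle$. ∎

For the unconditional statements we use the game of Khot and Vishnoi [16], in the form given in [6].

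**Proposition 4.5** *There are games of arbitrarily small value, with uniform row and column measures, and matrices $X$ such that $S_{k,\infty}(X)\le1$ and $\langle Y_\rho,X\rangle=\kappa\rho\sqrt k$ for all $\rho$, where $\kappa\ge0.92$.*

*Proof.* Let $R$ be a power of two. The rows of the Sylvester Hadamard matrix form a subgroup of $\{\pm1\}^R$ under entrywise multiplication. The vertices on each side are its cosets. The labels of a coset are its $R$ elements, which are mutually orthogonal.

To draw an edge, take a uniform coset $w$ and a vector $z$ whose entries are independently $-1$ with probability $1/100$ and $1$ otherwise. Put $v=wz$ and $\pi(a)=az$. The probabilities are rational, so this defines a multigraph.

A labelling gives two sets $A,A'\subset\{\pm1\}^R$ of density $1/R$. The two-function hypercontractive inequality, at correlation $0.98$, bounds the fraction of satisfied edges by

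$$R\Pr_{a,z}[a\in A,\ az\in A']\le R\,(R^{-2})^{1/1.98}=R^{-1/99}.$$

Now define

$$X((v,x),(v',y))=\sum_{a\in v,\ a'\in v'}\frac{\langle a,a'\rangle^2}{R^3}\,B(x_a,y_{a'}).\tag{4}$$

By orthogonality the weights sum to one, so $\|X\|_\infty\le1$. The entries of $\sqrt k\,X$ are the inner products of the vectors

$$R^{-3/2}\sum_{a\in v}a\otimes a\otimes\varphi(x_a)\qquad\text{and}\qquad R^{-3/2}\sum_{a'\in v'}a'\otimes a'\otimes\psi(y_{a'}).$$

These have length $\sqrt k$, so $\nu_\infty(X)\le\sqrt k$. Finally, (1) gives the claimed identity with

$$\kappa=\mathbb E\sum_{a\in w}\frac{\langle az,az'\rangle^2}{R^3}=\frac{\mathbb E\langle z,z'\rangle^2}{R^2}\ge0.98^4>0.92 .\qquad∎$$

### 4.4. Proof of Theorem 4.1

If $p<4$ then $\Gamma<1$. Part (b) is then vacuous, and the all-ones matrix proves (a). Assume $p\ge4$, and run the construction with the largest power of four $k_0\le k$. Put $\theta=\max\{1,\sqrt{r/p}\}$.

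Suppose that the game has value at most $\eta(k_0,r)$. For finite $p$, apply proposition 4.4(b), and then proposition 4.1 with $t=\lfloor p/2\rfloor\ge p/3$. This gives

$$h_{r,p}(Y_{1/4})\le1+\sqrt{e(1+3r/p)}\le4.3\,\theta .$$

For $p=\infty$ the average along any coupling is at most one, so the bound $4.3\,\theta$ holds as well. Let $Y$ be $Y_{1/4}$ divided by a fixed rational number in $[4.3\theta,5\theta]$. Then $h_{r,p}(Y)\le1$.

If instead the game has value at least $1/3$, proposition 4.3 gives

$$h_{k,p}(Y)\ge\frac{\sqrt{k_0}}{36\cdot5\theta}\ge\frac{\sqrt k}{360\,\theta}=\Gamma .$$

This proves (b).

For (a), take a game of value at most $\eta(k_0,r)$ and its matrix $X$ from proposition 4.5. Then $S_{k,p}(X)\le S_{k_0,\infty}(X)\le1$. Since $h_{r,p}(Y)\le1$, duality gives $\|X\|_{r,p}\ge\langle Y,X\rangle\ge\Gamma$. ∎

## 5. Efficiently Solving Bounded Low-Rank Approximation

In applications a small additive error is usually acceptable. Let $M\in[-1,1]^{m\times n}$, and let $\mu_{ij}\ge0$ be weights summing to one, with zero weight on missing entries. We consider

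$$L(X)=\sum_{i,j}\mu_{ij}|M_{ij}-X_{ij}|,\qquad \mathrm{OPT}_k=\min_{X\in\mathcal D_k^{(\infty)}}L(X).$$

The bound $|X_{ij}|\le1$ is imposed on all entries, observed or not.

**Theorem 5.1**

*(a) For fixed $k$ and $\varepsilon\in(0,1)$, a randomized polynomial-time algorithm returns $Z$ with $\|Z\|_\infty\le1$, $\operatorname{rank}Z\le\exp(C\sqrt k/\varepsilon)$ and $\mathbb EL(Z)\le\mathrm{OPT}_k+\varepsilon$.*

*(b) For every sufficiently large fixed $k$, and $r=\lfloor\exp(c\sqrt k)\rfloor$, it is NP-hard to find $Z\in\mathcal D_r^{(\infty)}$ with $L(Z)\le\mathrm{OPT}_k+1/20$.*

*(c) For the same $k$ and $r$, some $X$ with $S_{k,\infty}(X)\le1$ has $l_\infty$ distance at least $4/5$ from $\operatorname{conv}\mathcal D_r^{(\infty)}$.*

### 5.1. The Algorithm

We need a bounded function with few monomials. Its construction follows Bourgain's example for the $K$-convexity constant [3] and the sampling argument of [5]. Let $q(\vartheta)$ be $\sqrt k\sin\vartheta$ clipped to $[-1,1]$. For $\delta\in(0,1)$ put $T=\lceil k/\delta^2\rceil$.

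**Proposition 5.1** *There is a real multilinear polynomial $F$ on $\{\pm1\}^T$, with at most $\exp(C\sqrt k/\delta)$ monomials, such that for all $z$*

$$|F(z)|\le1,\qquad\Bigl|F(z)-q\Bigl(\frac{\pi}{2T}\sum_tz_t\Bigr)\Bigr|\le4\delta .$$

*Proof.* The function $q$ is $2\pi$-periodic and $\sqrt k$-Lipschitz. By Jackson's theorem it is uniformly within $\delta$ of a real trigonometric polynomial of degree $D\le C\sqrt k/\delta$, whose coefficients then have modulus at most $2$. Substitute $\vartheta=\frac\pi{2T}\sum_tz_t$. The coefficients of

$$e^{\mathrm ij\vartheta}=\prod_t\Bigl(\cos\frac{j\pi}{2T}+\mathrm i z_t\sin\frac{j\pi}{2T}\Bigr)$$

have $l_1$-norm at most $e^{|j|\pi/2}$. We obtain a real multilinear polynomial whose coefficients have $l_1$-norm $\Lambda\le2(2D+1)e^{\pi D/2}$.

Sample $\lceil C\Lambda^2T/\delta^2\rceil$ of its monomials independently, with probabilities proportional to the absolute values of their coefficients. Attach the signs, multiply by $\Lambda$ and average. By Hoeffding's inequality and a union bound over the $2^T$ points, some sample has uniform error at most $\delta$. Divide it by $1+2\delta$. ∎

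The polynomial $F$ depends only on $k$ and $\delta$, so it can be fixed in advance.

**Algorithm 1** Bounded low-rank approximation.

**Input:** $M,\mu,k,\varepsilon$. Set $\delta=\varepsilon/7$.

1. Minimize $L(X)$ subject to $S_{k,\infty}(X)\le1$, to accuracy $\delta$.
2. Write $X_{ij}=\sqrt k\langle u_i,v_j\rangle$ with $|u_i|,|v_j|\le1$. Add one coordinate for the $u_i$ and another for the $v_j$ to make them unit vectors.
3. Draw independent standard Gaussian vectors $g_1,\dots,g_T$, and set $z_t^{ij}=\operatorname{sign}\langle g_t,u_i\rangle\operatorname{sign}\langle g_t,v_j\rangle$.

**Output:** $Z_{ij}=F(z^{ij})$.

*Proof of theorem 5.1(a).* By theorem 3.1, step 1 gives $L(X)\le\mathrm{OPT}_k+\delta$. Each monomial of $F$ contributes a matrix of rank one, so $Z$ satisfies the stated bounds on rank and entries.

For fixed $i,j$, the signs $z_t^{ij}$ are independent with mean $\frac2\pi\arcsin(X_{ij}/\sqrt k)$. Also $q(\arcsin(X_{ij}/\sqrt k))=X_{ij}$. The Lipschitz bound on $q$ gives

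$$\mathbb E|Z_{ij}-X_{ij}|\le4\delta+\frac\pi2\sqrt{k/T}\le6\delta .$$

Hence $\mathbb EL(Z)\le\mathrm{OPT}_k+7\delta$. ∎

### 5.2. The Rank Cannot Be Reduced

By adjusting $c$, we may run the construction with $k$ replaced by the largest power of four not exceeding it. Let $\rho_0=1/\sqrt k\le1/8$. Since $B=\pm1$, the kernels $K_{\pm\rho_0}$ are probability densities, and so are $Y_{\pm\rho_0}$. Thus

$$\tilde Y=\tfrac12(Y_{\rho_0}-Y_{-\rho_0})$$

satisfies $\|\tilde Y\|_1\le1$. The next step uses Bernstein's inequality as in Pisier's bound on the $K$-convexity constant [22].

**Proposition 5.2** *If the game has value at most $\eta(k,r)$, then $h_{r,\infty}(\tilde Y)\le C\log(2r)/\sqrt k$.*

*Proof.* Let $X\in\mathcal D_r^{(\infty)}$ and $\Phi(\rho)=\langle Y_\rho,X\rangle$. By proposition 4.4(b), $|\Phi|\le2$ on $[-\frac14,\frac14]$.

Split $\Phi$ after degree $D=\lceil\log_2(2r)\rceil$. By proposition 4.4(a), the tail has modulus at most $\sqrt r\,4^{-D}\le1$ on the complex disc of radius $\frac14$. By Cauchy's estimate its derivative is at most $8$ in modulus on $[-\frac18,\frac18]$.

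The remaining polynomial has degree at most $D$ and is bounded by $3$ on $[-\frac14,\frac14]$. Bernstein's inequality bounds its derivative on $[-\frac18,\frac18]$ by $3D/\sqrt{1/16-\rho^2}\le14D$. Therefore

$$\langle\tilde Y,X\rangle=\tfrac12\bigl(\Phi(\rho_0)-\Phi(-\rho_0)\bigr)\le(14D+8)/\sqrt k .\qquad∎$$

*Proof of theorem 5.1(b) and (c).* Choose $c$ so that, for large $k$, the bound in proposition 5.2 is at most $1/20$.

If $\tilde Y=0$, proposition 4.3 shows that the game has value below $1/3$. Otherwise take $M=\operatorname{sign}\tilde Y$ and $\mu$ proportional to $|\tilde Y|$. On the box,

$$L(Z)=1-\langle\tilde Y,Z\rangle/\|\tilde Y\|_1 .$$

A matrix $Z$ as in (b) thus satisfies $\langle\tilde Y,Z\rangle\ge h_{k,\infty}(\tilde Y)-1/20$. If the game has value at least $1/3$, proposition 4.3 makes this at least $1/9-1/20>1/20$. If the value is at most $\eta(k,r)$, then $\langle\tilde Y,Z\rangle\le1/20$. So $Z$ distinguishes the two cases, which proves (b).

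For (c), take a game of value at most $\eta(k,r)$ and its matrix $X$ from proposition 4.5. Every $Z\in\operatorname{conv}\mathcal D_r^{(\infty)}$ satisfies

$$\|X-Z\|_\infty\ge\langle\tilde Y,X-Z\rangle\ge0.92-0.05>4/5 .\qquad∎$$

### 5.3. A Consequence for Communication

The envelope on the box also contains the expected outputs of short quantum protocols with public coins. The matrix (4) therefore separates shared entanglement from shared randomness. The inputs in this separation are very long compared with $k$.

**Corollary 5.1** *For every sufficiently large power of four $k$, there is a partial Boolean function that can be computed with error $1/3$ using shared entanglement and one message of $\log_2(2k)$ classical bits. Every two-way quantum protocol that computes it with error $1/3$, using public coins but no prior entanglement, exchanges at least $c\sqrt k$ qubits.*

*Proof.* Let $X$ and $r$ be as in the proof of theorem 5.1(c). Alice holds a row and Bob a column. The function is $\operatorname{sign}X$, defined where $|X|\ge1/3$.

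With entanglement, they measure a maximally entangled state in the orthogonal bases $v$ and $v'$. The outcome is $(a,a')$ with probability $\langle a,a'\rangle^2/R^3$, as in [6]. Alice sends $x_a$ and Bob outputs $B(x_a,y_{a'})$. By (4) the expected output is $X$, so the error is at most $1/3$.

For the lower bound, draw a uniform sign $b$ and then an input with density $Y_{b\rho_0}$. Since $\mathbb E[bX]\ge0.92$ and $|X|\le1$, we have $bX\ge1/3$ with probability at least $0.88$. The expected output $Z$ of any correct protocol thus has $\langle\tilde Y,Z\rangle\ge0.88/3-0.12>1/20$. Some fixing of the public coins preserves this inequality, and the resulting matrix must have rank greater than $r$. Without entanglement, the acceptance probabilities of a protocol exchanging $s$ qubits form a matrix of rank at most $4^s$ [7]. Hence $4^s+1>r$. ∎

## 6. Conclusions

We have determined, up to absolute constants and assuming P ≠ NP, how closely a tractable norm can follow the convex envelope of rank on the entrywise $l_p$ balls with $p\ge2$. For fixed finite $p$ the factor is bounded independently of the rank and the size. On the box it is of order $\sqrt k$: the customary max-norm relaxation is far from the envelope, and no efficiently computable norm is closer by more than a constant factor. With a fixed additive tolerance, the threshold for the rank is $\exp(\Theta(\sqrt k))$.

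The lower bounds are worst-case statements about very large matrices. The exact dependence of the gap on the matrix size, and the range $1<p<2$, are not treated here.
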